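# Two Thirds Is Unattainable in the Fair Division of Hereditary Set Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximin share allocations when all the agents are constrained by a single hereditary set system, a model due to Li and Vetta. Hummel showed that the best possible guarantee lies between one half and two thirds, and that it equals two thirds for two agents. We prove that two thirds cannot be guaranteed in general. We give an instance with 18 agents in which every maximin share is 65, yet every allocation leaves some agent with value at most 43. Thus no procedure, whatever its running time, has a guarantee above $43/65\approx0.6615$. The shortfall does not vanish as the number of agents grows: for every $n\ge66$, the best guarantee for $n$ agents is at most $303/455<0.666$.

## 1 Introduction

Suppose that $n$ agents must share a collection of indivisible goods. How much can each of them be promised? The usual benchmark is the *maximin share* of Budish [1]: the value an agent could secure by cutting the goods into $n$ bundles and keeping the worst. Kurokawa, Procaccia and Wang [4] showed that, even for additive valuations, the agents cannot always all receive their full shares. One therefore asks what fraction can be guaranteed for a given class of valuations. For fractionally subadditive (XOS) valuations, Ghodsi et al. [2] placed this fraction between $1/5$ and $1/2$. The lower bound has since been raised, for instance to $5/16$ by Li and Sun [5].

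Li and Vetta [6] singled out a subclass of the XOS valuations. Each agent has her own item values, but one downward-closed family, common to all the agents, determines which items can be enjoyed together. They gave a procedure with a guarantee of $4/11$, showed that it cannot guarantee more than $40/107$, and asked for a better procedure. Hummel [3] proved that $n/(2n-1)$ is always attainable and that $2/5$ is attainable in polynomial time. He also showed, for every $n\ge2$, that no procedure can guarantee more than $2/3$. His bounds meet at $n=2$, and to our knowledge $2/3$ has remained the best upper bound.

There is a good reason to suspect that $2/3$ is the true answer. Consider an agent with share $1$ and target $\alpha$. A bundle of her maximin partition remains acceptable unless it loses more than $1-\alpha$. So a feasible set that ruins two of these bundles is worth more than $2(1-\alpha)$ to her. When $\alpha\le2/3$, she could simply take that set herself. The obstruction in Hummel's example therefore disappears as soon as the target drops to $2/3$.

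### 1.1 Our Results.

We show that a different obstruction exists below $2/3$. Section 2 describes the model and recalls Hummel's example. Our main result, in Section 3, is an instance with 18 agents in which no allocation gives everybody more than $43/65$ of her share. In Section 4 we obtain the bound $303/455$ for every $n\ge66$. The numerical gain over $2/3$ is small, and we do not improve the lower bound. What the results establish is that two agents are not the worst case, and that no improvement of the procedures in [3, 6] can reach $2/3$.

The closest earlier work is Hummel's example, a reweighted copy of which is one of our building blocks. Another block uses the three perfect matchings of $K_4$, a familiar obstruction in the study of rainbow matchings. The small items that connect the blocks are arranged in the manner of standard covering arrays. The proofs rely on no outside result and can be checked by hand.

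## 2 The Hereditary Maximin Share Problem

In this section we give the model and a convenient way to describe instances. We then present the simple bound that we will improve upon.

### 2.1 The Model.

There are $n$ agents and a finite set $J$ of items. A family $\mathcal F$ of *feasible* subsets of $J$ is closed under taking subsets. Agent $i$ has a value $v_{i,j}\ge0$ for each item $j$, and she values a bundle $S$ at
$$v_i(S)=\max_{T\in\mathcal F,\ T\subseteq S}\ \sum_{j\in T}v_{i,j}.$$
Her maximin share $\mathtt{MMS}(i)$ is the maximum, over all partitions of $J$ into $n$ bundles, of her least value for a bundle. Let $\alpha_n$ be the supremum of those $\alpha$ for which every instance with $n$ agents has disjoint bundles $S_1,\dots,S_n$ with $v_i(S_i)\ge\alpha\cdot\mathtt{MMS}(i)$ for all $i$.

### 2.2 Describing an Instance by Its Parts.

In our instances, each agent *owns* $n$ pairwise disjoint sets of items, called her *parts*. Her values for the items of each of her parts sum to the same number $M$, and she values all other items at zero. A set is feasible exactly when it is contained in some agent's part.

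Every maximin share then equals $M$. The agent's own parts show that it is at least $M$. It is at most $M$ because her item values sum to $nM$.

To simplify the descriptions, we list only some of the items of a part, worth at most $M$ in total to its owner. The part is then completed by a *filler* item that brings the total to $M$. A filler lies in no other part, so it is worthless to every other agent.

### 2.3 A Simple Upper Bound.

**Proposition 1 (Hummel [3]).** $\alpha_2\le2/3$.

*Proof.* Let $M=3$, and let four items $x,x',a,b$ be worth $1$ to both agents. The first agent owns $\{x,a\}$ and $\{x',b\}$. The second owns $\{x,b\}$ and $\{x',a\}$. Each part has a filler worth $1$. To obtain more than $2$, an agent needs the whole of one of her own parts. But every part of the first agent meets every part of the second. ∎

To push this example below $2/3$ we must make $a$ and $b$ cheaper, since otherwise one agent could use a part of the other. But an agent can then afford to give up $a$ or $b$. The useful observation is that she can only just afford it: she must keep nearly everything else in her part.

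## 3 An Improved Upper Bound

**Theorem 1.** *There is an instance with 18 agents in which every maximin share is 65 and every allocation gives some agent value at most 43. Hence $\alpha_{18}\le43/65$.*

Before the proof, we outline the four ideas behind it.

First, we group the parts into only $n-2$ *sites*. Two agents can be satisfied at the same site only if one of them is left with almost no margin. We call that agent *strained*.

Second, two strained agents at different sites can be made to compete for a cheap item that both of them need.

Third, every agent must own $n$ parts at $n-2$ sites, so $2n$ extra parts are required in all. A copy of Hummel's example supplies two extra parts, and $n-2$ copies fall just short. We therefore add sites that supply three extra parts each.

Fourth, such a site can seat three agents, two of them strained. These two cannot be made to compete directly, because a shared cheap item would make each one's part acceptable to the other. Instead, we force an agent seated elsewhere to take a cheap item from one of them.

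We describe the construction for general $n$, as it will be used again in Section 4.

### 3.1 The Sites.

Fix numbers $B$ and $\sigma$ with $B\ge2\sigma\ge2$, and let $M=3B-1$. An agent is *satisfied* if her bundle is worth more than $2B-1$. Write $n=6t+h$ with $0\le h\le5$, put $N=t-h-2$, and assume that $3N\ge t$.

Set aside $h$ agents, called *loners*. Partition the other $6t$ agents into $2t$ *trios* and, separately, into $3t$ *couples*. Create one site for each trio, one for each couple, two for each loner, and $N$ *guard* sites. This makes $5t+2h+N=n-2$ sites.

The agents for whom a site was created are its *residents*, and all others are its *visitors*. Guard sites have no residents. Every agent is thus a resident of exactly two sites. She owns two parts at each of those and one part at every other site, which gives $n$ parts in all. Each site has its own *core items*, shown in Table 1.

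| Site | Core items and their values | Parts of the residents | Part of each visitor |
|---|---|---|---|
| Loner | $x,x'$ are worth $B$ to everybody. | $\{x\}$ and $\{x'\}$ | $\{x,x'\}$ |
| Couple $i,j$ | $x,x'$ are worth $B$ to everybody. $a,b$ are worth $B-1$ to $i$ and $j$. | $i$ owns $\{x,a\},\{x',b\}$. $j$ owns $\{x,b\},\{x',a\}$. All four are *soft*. | $\{x,x'\}$ |
| Trio $1,2,3$ | $c,e_1,e_2,e_3$ are worth $B/2$ to visitors. Resident $r$ values $c$ and $e_r$ at $B-\sigma$, and the other two at $B$. | $r$ owns the *soft* part $\{c,e_r\}$ and the *hard* part $\{e_1,e_2,e_3\}\setminus\{e_r\}$. | $\{c,e_1,e_2,e_3\}$ |
| Guard | $z$ is worth $B$ to everybody. | none | $z$ and the three tokens of her team |

*Table 1: The sites. Each part also receives a filler. Soft parts receive further items below.*

We call the soft parts at couple sites *couple parts*, and say that they have *slack* $1$. We call the soft parts at trio sites *trio parts*, and say that they have slack $\sigma$.

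It remains to define teams and tokens. Assign each trio to a guard site, with at most six trios per site. This is possible since $6N\ge2t$. At a given guard site, each assigned trio forms a *team*, and the remaining agents, if there are any, form one more team. Each team has three items called *tokens*, worth $B/2$ to each of its members.

Tokens are also placed in trio parts. For each trio assigned to the guard site, and each team there other than that trio, put one of the team's three tokens into each of the three trio parts. There the token is worth $\sigma$ to the owner of the part. Any such bijection may be used. Note that no token lies in two parts with the same owner.

### 3.2 Links.

Finally, we add items called *links*, which are placed only in soft parts. Call two soft parts at different sites *rivals*, with one exception: a trio part is not a rival of the parts at its owner's couple site. We will choose the links so that four conditions hold.

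- **(L1)** A link lies in at most one part at each site, and never in two parts with the same owner.
- **(L2)** The core items, tokens and links of a soft part are worth at most $3B-1$ in total to its owner.
- **(L3)** A soft part is worth at most $2B-1$ to every agent other than its owner.
- **(L4)** However the common items of two rivals are divided between their owners, one owner misses items worth at least the slack of her part.

Before its filler is added, a part that is not soft is worth at most $5B/2\le3B-1$ to its owner. So (L1) and (L2) ensure that we have an instance of the form in Section 2.2, with every maximin share equal to $3B-1$.

### 3.3 Crowded Sites.

Throughout this subsection, assume that (L1)–(L4) hold and that some allocation satisfies every agent. We will derive a contradiction.

For each agent, fix a part and a subset of her bundle that lies in this part and is worth more than $2B-1$ to her. We say that she *holds* the items of the subset, *uses* the part, and *sits* at its site. No item is held by two agents. We will apply two facts repeatedly.

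- **(F1)** If an agent uses her own part, then the items of it that she does not hold are worth less than $B$ to her in total.
- **(F2)** An agent who uses a soft part owns it. This is (L3).

An agent is *strained* if she uses a soft part but does not hold both of its core items. Let $s$ be the slack of that part. By (F1), she misses exactly one core item, and it is worth $B-s$ to her. (At a trio site, missing both would cost $2B-2\sigma\ge B$.) Applying (F1) again gives:

- **(F3)** The tokens and links that a strained agent misses from her part are worth less than its slack in total.

**Lemma 1.** *A loner site seats at most one agent. A guard site seats at most one agent, and she holds at least two of her team's tokens from that site.*

*Proof.* At a loner site, a part of the resident is worth only $B$ to a visitor. A visitor must therefore use a visitor's part. She holds both $x$ and $x'$: this follows from (F1) if the part is her own, and otherwise from the fact that one item gives her only $B$. The resident, if seated, holds $x$ or $x'$. So two agents do not fit.

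At a guard site, an agent values at most one token of any other team, and values it at $\sigma$. A part from another team is thus worth at most $B+\sigma\le2B-1$ to her. So she uses her own part or that of a teammate. Suppose she lacks $z$, or lacks two of the tokens. For her own part this contradicts (F1). For a teammate's part it leaves her at most $3B/2\le2B-1$. Hence she holds $z$ and at least two tokens. As only one agent can hold $z$, the lemma follows. ∎

**Lemma 2.** *A couple site seats at most two agents. If it seats two, then they are its residents and at least one of them is strained.*

*Proof.* An agent who uses a visitor's part holds both $x$ and $x'$. By (F1) and (F2), any other agent at the site is a resident who uses her own part and holds $x$ or $x'$. So if several agents are seated, they are the two residents, one holding $x$ and the other $x'$. By Table 1, their parts then both contain $a$ or both contain $b$. One of them misses this item. ∎

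**Lemma 3.** *A trio site seats at most three agents, and all but at most one of them are strained. If it seats three, then they are its residents.*

*Proof.* We first show that an unstrained agent at the site either holds at least three core items, or is a resident who holds the two core items of one of her own parts.

A visitor cannot use a hard part, which is worth $B$ to her, nor a trio part, by (F2). So she uses a visitor's part. If it is her own, she holds at least three core items by (F1). If it is not, she needs all four.

Now consider an unstrained resident. If she uses her own trio part, she holds both core items by definition. If she uses her own hard part, she holds both by (F1). In any other part available to her, only core items have value. The only set of at most two core items worth more than $2B-1$ to her is the pair in her own hard part. This proves the assertion.

The three residents' pairs form the three perfect matchings on $\{c,e_1,e_2,e_3\}$, and pairs from different matchings intersect. A set of three core items meets every pair. So at most one seated agent is unstrained.

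Each strained agent is a resident and holds one core item. Four seated agents would therefore need at least $3+2>4$ core items. If three are seated, then either all are strained, or the unstrained one holds exactly two core items and is a resident. ∎

**Lemma 4.** *If (L1)–(L4) hold, then no allocation satisfies every agent.*

*Proof.* Continue with the supposed allocation, and call a site *crowded* if it seats at least two agents. By Lemmas 1–3, a crowded site belongs to a couple or a trio, and it seats a strained agent.

Suppose that two sites are crowded, and take a strained agent at each. If one of these sites is a couple site, then both of its residents sit there, by Lemma 2. The other strained agent is then not a member of that couple. Hence the two parts in use are rivals, and (L4) contradicts (F3).

So at most one site is crowded. There are $n$ agents and $n-2$ sites, and no site seats more than three agents. Therefore one trio site seats three agents, and every other site seats exactly one. By Lemma 3, the three agents are the members of the trio, and at least two of them are strained.

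Consider the agent who sits at the guard site to which this trio is assigned. She is not in the trio, so her team's three tokens lie one in each of the three trio parts. By Lemma 1 she holds at least two of these tokens. Thus she holds a token from the part of a strained agent. That token is worth $\sigma$ to the strained agent, which contradicts (F3). ∎

### 3.4 Proof of the Improved Bound.

We now choose the links for 18 agents.

*Proof of Theorem 1.* Take $n=18$, $B=22$ and $\sigma=3$, so that $3B-1=65$ and $2B-1=43$. There are six trios, nine couples, no loners, and one guard site, whose teams are the six trios. Every token and link placed in a soft part will be worth exactly the slack of that part to its owner. To obtain (L4), it is then enough that any two rivals share an item.

*Tokens.* Label the trios by $\mathbb Z_6$, and label the members and the tokens of each trio by $\mathbb Z_3$. Define
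$$\big(g(1),g(2),g(3),g(4),g(5)\big)=(0,0,1,0,1).$$
For $u\neq0$, put token $\rho$ of trio $\tau$ into the trio part of member $\rho+g(u)$ of trio $\tau+u$.

Two trios at cyclic distance $d$ both receive tokens from the other four trios. For such a token, the labels of the two receiving members differ by $g(u+d)-g(u)$, where $u\ne0$ and $u+d\ne0$. These differences modulo 3 are as follows.

| $d$ | values of $u$ | $g(u+d)-g(u)$ |
|---|---|---|
| 1 | 1, 2, 3, 4 | 0, 1, 2, 1 |
| 2 | 1, 2, 3, 5 | 1, 0, 0, 2 |
| 3 | 1, 2, 4, 5 | 0, 1, 0, 2 |

Every residue occurs once or twice in each row. So any two trio parts at different sites share one or two tokens.

*Links.* Label the four couple parts at each couple site by the elements of the field $\mathbb F_4$. Name the nine couple sites by distinct vectors $w=(w_1,w_2)\in\mathbb F_4^2$. There are two kinds of link.

- For each agent $j$ and each $\ell\in\mathbb F_4$, the link $p(j,\ell)$ lies in the trio part of $j$. It also lies in the part labelled $\ell$ at each of the eight couple sites where $j$ is a visitor.
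- For each $k\in\{1,2\}$, each nonzero $\lambda\in\mathbb F_4$ and each $\mu\in\mathbb F_4$, the link $q(k,\lambda,\mu)$ lies in the part labelled $\mu+\lambda w_k$ at every couple site $w$.

Condition (L1) is immediate.

*Condition (L2).* A trio part has five tokens and four links, so its total is $2\cdot19+9\cdot3=65$. A couple part has sixteen $p$-links and six $q$-links, so its total is $22+21+16+6=65$.

*Condition (L4).* Rival trio parts share a token. The trio part of $j$ and a rival couple part labelled $\ell$ share $p(j,\ell)$. Finally, take couple parts labelled $\ell$ and $\ell'$ at distinct sites $w$ and $w'$. If $\ell=\ell'$, they share $p(j,\ell)$ for any $j$ outside both couples. Otherwise, choose $k$ with $w_k\ne w'_k$. They share $q(k,\lambda,\ell-\lambda w_k)$, where $\lambda=(\ell-\ell')/(w_k-w'_k)$.

*Condition (L3).* Fix an agent $i$ and a soft part $Q$ owned by another agent $j$. There are four cases.

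1. *$Q$ is at the couple site of $i$.* Its core items are worth $22+21=43$ to her. None of its links lies in a part of hers.

2. *$Q$ is at the trio site of $i$.* Its core items are worth $19+22=41$ to her, and none of its tokens lies in a part of hers. At most two of the links $p(j,\ell)$ lie in her couple parts, and they are worth $1$ each. The total is at most $43$.

3. *$Q$ is at another trio site.* Its core items are worth $22$ to her. One token belongs to her team and is worth $11$. At most two tokens lie in her trio part, and they are worth $3$ each. At most two links are worth $1$ each. The total is at most $41$.

4. *$Q$ is labelled $\ell$ at another couple site $w'$.* Let $w$ be her own couple site. The core items of $Q$ are worth $22$ to her, and $p(i,\ell)$ is worth $3$.

   If neither of her couple parts is labelled $\ell$, the other $p$-links are worthless to her. The $q$-links add at most $6$, so the total is at most $31$.

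   Suppose instead that one of her couple parts is labelled $\ell$. The $p$-links of the fourteen agents outside both couples add $14$, and that of her partner adds nothing. The $q$-link of $Q$ with parameters $k,\lambda$ lies in the part labelled $\ell+\lambda(w_k-w'_k)$ at her site. For a coordinate $k$ with $w_k\ne w'_k$, the three values of $\lambda$ give the three labels other than $\ell$, and exactly one of these is hers. The other coordinate contributes at most $3$. The total is at most $22+3+14+1+3=43$.

All four conditions hold, so Lemma 4 completes the proof. ∎

## 4 An Upper Bound for Many Agents

The links in Section 3.4 are tailored to 18 agents. For a bound that does not weaken with $n$, we replace each decisive link by a large collection of very cheap ones. The resulting instances have exponentially many items.

**Theorem 2.** *For every $n\ge66$, we have $\alpha_n\le303/455$.*

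*Proof.* Here $t\ge11$ and $h\le5$, so $3N\ge3t-21\ge t$ and the construction of Section 3.1 applies. Take $B=152$ and $\sigma=5$, so that $3B-1=455$ and $2B-1=303$. Place the tokens using arbitrary bijections. A trio part then contains at most six tokens.

We use three families of links. Within a family, the links in a given part all have the same value to its owner.

- **Family I** has one link for each way of choosing one trio part at every trio site. The link lies in the chosen parts. The links of this family in a trio part are worth $30$ in total.
- **Family II** has one link for each way of choosing one couple part at every couple site. The link lies in the chosen parts. The links of this family in a couple part are worth $8$ in total.
- **Family III** has one link for each way of choosing a set $E$ of couple sites, together with one soft part at every trio site and every couple site. The link lies in the chosen part at each site of $E$. It also lies in each chosen trio part whose owner's couple site is not in $E$. The links of this family are worth $80$ in total in a trio part, and $12$ in a couple part.

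Condition (L1) holds by construction.

*Condition (L2).* A trio part has total at most $2\cdot147+6\cdot5+30+80=434$. A couple part has total $303+8+12=323$.

*Condition (L4).* Two rival trio parts share a third of their Family I links, worth $10$ to each owner. Two rival couple parts share a quarter of their Family II links, worth $2$ to each owner.

A trio part contains $1/6$ of Family III, and a couple part contains $1/8$ of it. If the two are rivals, they share $1/48$ of the family. These links are worth $80/8=10$ to the owner of the trio part, and $12/6=2$ to the owner of the couple part.

In every case, then, the rivals share a set of links that is worth twice the slack to each owner. One of the owners misses at least half of this set.

*Condition (L3).* Fix an agent $i$ and a soft part $Q$ owned by another agent.

1. *$Q$ is at the couple site of $i$.* Its core items are worth $303$ to her. None of its links lies in her couple parts, by (L1). None lies in her trio part, because every Family III link in $Q$ has her couple site in $E$.

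2. *$Q$ is at the trio site of $i$.* Its core items are worth $147+152=299$ to her. None of its tokens lies in a part of hers, and none of its links lies in her trio part. It shares links worth at most $2$ with each of her two couple parts. The total is at most $303$.

3. *Agent $i$ is a visitor at the site of $Q$.* Its core items are worth $152$ to her. At most one token belongs to her team, and it is worth $76$. The other tokens, at most five in number, add at most $25$. Her soft parts contain links worth at most $110+20+20=150$ in total. In each family, the choice made at the site of $Q$ is independent of membership in any one of her parts, and it has at least three options. So at most a third of this value lies in $Q$. The total is at most $152+76+25+50=303$.

By Lemma 4, every allocation gives some agent at most $303$, whereas every maximin share is $455$. ∎

## 5 Conclusion

We have shown that two thirds of the maximin share cannot always be guaranteed in a hereditary set system. Together with Hummel's guarantee, Theorem 1 gives
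$$\frac12\ \le\ \inf_n\alpha_n\ \le\ \frac{43}{65}.$$
The main open problem is to close this gap. We have no reason to think that $43/65$ is the right constant, and we do not know whether the infimum exceeds $1/2$.

A second problem is to find the least $n$ with $\alpha_n<2/3$, which lies between $3$ and $18$. A third concerns subclasses. Hummel's example uses only item values $0$ and $1$, whereas ours depend on unequal values, and our set systems are not matroids. Our constructions therefore do not rule out a guarantee of $2/3$ for binary item values, nor for the matroid case raised by Li and Vetta.
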